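# The weights of the Khachiyan and Wynn algorithms for the minimum volume enclosing ellipsoid need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Wynn, Fedorov and Khachiyan compute a minimum volume enclosing ellipsoid, or equivalently a D-optimal design, by updating a vector of weights. Their objective values and ellipsoids converge. We prove that their weights need not converge, even for finitely many points in the plane. For Khachiyan's exact line search, we give 13 points on which the weights circulate forever among three optimal designs with disjoint supports. This holds for an open set of initial weights and every tie-breaking rule, and we determine the limit set exactly. For Wynn's stepsize, we show that the algorithm can simulate every interval exchange transformation, and we deduce divergence. Divergence also occurs for the stepsizes $a/(k+b)$ with $a>1$ and $b$ large. Each rule can fail from the uniform initialization. In contrast, the weights of Gauss–Southwell coordinate descent converge on every point set.

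**Keywords:** minimum volume enclosing ellipsoid; D-optimal design; Frank–Wolfe algorithm; coordinate descent; interval exchange

**MSC:** 90C25, 62K05, 37E05

## 1 Introduction

This paper concerns the minimum volume enclosing ellipsoid (MVEE) of points $\pm x_1,\dots,\pm x_m\in\mathbb R^n$. John [9] showed that this ellipsoid is certified by weights on its contact points. In statistics these weights form a D-optimal design [12]. They prescribe how often each experiment is run, so there the weights are the output of interest.

Two families of algorithms are classical. Newton-type methods [17] are accurate but have expensive iterations. Frank–Wolfe type methods move weight towards one point at a time. Wynn [22] used a harmonic stepsize and Fedorov [7] an exact line search. Khachiyan [11] proved a complexity bound for the latter, and Kumar and Yildirim [13] improved its initialization. Adding away steps [2, 20] gives linear convergence, proved locally in [1] and globally in [23]. For recent complexity results, see [6, 14].

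Tao, Zhang and Lu [19] proposed a coordinate descent (CD) algorithm and classified these methods by their choice of coordinate. Their algorithm and the away-step method follow the Gauss–Southwell rule. Khachiyan's algorithm takes the least smooth coordinate, which they call Nesterov's rule. They also asserted that the CD iterates themselves converge. Their argument needs the optimal weights to be unique, which is false in general (Section 2.1). This leaves a question for both rules: **do the weights converge?**

For the CD algorithm the answer is yes, by a standard error-bound argument (Proposition 3.1). Our main results show that for the other rule the answer is no, already for $n=2$.

| Algorithm | Stepsize | Weights |
|---|---|---|
| CD | as in [19] | always converge (Proposition 3.1) |
| Fedorov–Khachiyan | exact line search | can circulate among disjoint designs (Theorem 4.4) |
| Wynn | $1/(k+m+1)$ | can diverge (Theorem 5.5) |
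| Frank–Wolfe | $a/(k+b)$, $a>1$, $b$ large | can diverge (Theorem 5.6) |

The closest earlier work is by Bolte, Combettes and Pauwels [4], who showed that Frank–Wolfe iterates can diverge. They build objective functions for this purpose, using the smooth convex interpolation of [5]. Here the objective is the classical log-determinant, which is analytic and grows quadratically away from its minimizers. Only finitely many data points can be chosen. To our knowledge, no such example was known for the Wynn, Fedorov or Khachiyan algorithms.

Phases of geometrically growing length are familiar from Shapley's example for fictitious play [16] and from heteroclinic attractors [18]. In the plane, Wynn's algorithm reduces to Welling's herding map [21], whose relation to Frank–Wolfe methods was observed in [3]. We also use a theorem of Keane [10].

Section 2 states the model and reduces the planar case to a recursion on the circle. Section 3 treats the CD algorithm, Section 4 the exact line search, and Section 5 the other stepsizes. Section 6 concludes. Two elementary constructions are verified in the Appendix.

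### 1.1 Notations

The simplex in $\mathbb R^m$ is $\triangle_m$, with vertices $e_i$. The Euclidean norm is $|\cdot|$. We write $\omega(\theta)=(\cos\theta,\sin\theta)$, and $V^\perp$ is $V\in\mathbb R^2$ rotated by $\pi/2$. The points of $X=\{x_1,\dots,x_m\}$ are nonzero and span $\mathbb R^n$. We put
$$M(u)=\sum_i u_ix_ix_i^T,\qquad \kappa_i(u)=x_i^TM(u)^{-1}x_i .$$

## 2 Theory and Algorithms of MVEE

### 2.1 Model and optimal weights

The dual of the MVEE problem has the two forms
$$\min_{u\ge0}\ h(u)=-\ln\det M(u)+n\Big(\sum_iu_i-1\Big),\tag{$D_1$}$$
$$\min_{u\in\triangle_m}\ -\ln\det M(u).\tag{$D_2$}$$
They have the same solution set $U^*$, whose elements we call optimal designs. The matrix $M^*=M(u)$ is the same for all $u\in U^*$, and the MVEE is $\{x:x^T(M^*)^{-1}x\le n\}$.

The weights need not be unique, contrary to the uniqueness proposition in [19]. If $X$ is a union of orthonormal bases, the uniform weights on any one basis are optimal.

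### 2.2 Algorithm

The Frank–Wolfe algorithm for $(D_2)$ starts from $u_0\in\triangle_m$ with $M(u_0)\succ0$ and iterates
$$j\in\arg\max_i\kappa_i(u_k),\qquad u_{k+1}=(1-\lambda_k)u_k+\lambda_ke_j .$$
The *uniform initialization* is $u_0=(1/m,\dots,1/m)$. We consider three stepsizes:

- **(K)** $\lambda_k=\dfrac{\kappa_j(u_k)-n}{n(\kappa_j(u_k)-1)}$, the exact line search of Fedorov and Khachiyan;
- **(W)** $\lambda_k=1/(k+m+1)$, Wynn's rule, which adds one observation per step to an initial observation at each point;
- **(O)** $\lambda_k=a/(k+b)$, with $b>a>1$.

### 2.3 The planar case

Let $n=2$. Write $x_i=\sqrt{r_i}\,\omega(\theta_i/2)$ with $0<r_i\le1$, and put $V_i=\omega(\theta_i)$. Call $x_i$ a *unit point* if $r_i=1$ and an *inner point* otherwise. We identify a unit point with its vector $V_i$. Let $\mathcal V$ be the set of these vectors, and assume $0\in\operatorname{conv}\mathcal V$.

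We use unnormalized masses $w=Wu$, where $W=\sum_iw_i$. A step then adds the mass $t=W\lambda/(1-\lambda)$ to the selected point. Define
$$\tau=\sum_iw_ir_i,\qquad Z=-\sum_iw_ir_iV_i .$$

**Lemma 2.1.**

1. A vector $u\in\triangle_m$ is optimal if and only if it is supported on unit points and $\sum_iu_iV_i=0$.
2. Suppose that all inner points have $r_i\le1/2$, or that they all have $r_i\le2/3$ and $|Z|<\tau/2$. Then the algorithm selects a unit point $V\in\mathcal V$ maximizing $\langle V,Z\rangle$.
3. Such a step maps $(W,\tau,Z)$ to $(W+t,\tau+t,Z-tV)$. Under (K), if $Z=pV-sV^\perp$, then
$$t=W-\tau+p+\frac{s^2}{\tau+p}.\tag{2.1}$$

*Proof.* The double-angle formulas give
$$M(w)=\frac12\begin{pmatrix}\tau-Z_1&-Z_2\\-Z_2&\tau+Z_1\end{pmatrix}.$$
Hence
$$\det M(w)=\frac{\tau^2-|Z|^2}{4},\qquad \kappa_i(u)=\frac{2Wr_i(\tau+\langle V_i,Z\rangle)}{\tau^2-|Z|^2}.\tag{2.2}$$
For $W=1$ the determinant is at most $1/4$, with equality exactly when $\tau=1$ and $Z=0$. This proves part 1.

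Since $0\in\operatorname{conv}\mathcal V$, some unit point has $r_i(\tau+\langle V_i,Z\rangle)\ge\tau$. Also $|Z|<\tau$, because $M(w)\succ0$. Under either hypothesis of part 2, every inner point therefore has $r_i(\tau+\langle V_i,Z\rangle)<\tau$.

Finally, (K) gives $t=W-2W/\kappa_j=W-(\tau^2-p^2-s^2)/(\tau+p)$, which is (2.1). ∎

Thus the algorithm selects the vector of $\mathcal V$ closest in angle to $Z$.

## 3 The Coordinate Descent Algorithm

We have $\partial_ih=n-\kappa_i$. Call a coordinate $i$ *admissible* if $\kappa_i>n$ or $u_i>0$. The CD algorithm of [19] selects an admissible $j$ with largest $|\kappa_j-n|$ and sets
$$u_j\leftarrow\max\{0,\ u_j+(\kappa_j-n)/L_j\},\qquad L_j=\kappa_j\max\{\kappa_j,n\}.$$
The following proof uses the error-bound technique of Luo and Tseng [15]. We include it for comparison.

**Proposition 3.1.** For every $X\subset\mathbb R^n$ and every $u_0\ge0$ with $M(u_0)\succ0$, the CD iterates satisfy $\sum_k\|u_{k+1}-u_k\|_1<\infty$ and converge to a point of $U^*$.

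*Proof.* Let $\Delta_k=h(u_k)-\min h$. We may assume $\Delta_k>0$ for all $k$. Let $G_k$ be the selected value of $|\kappa_j-n|$, and let $\ell_k=\|u_{k+1}-u_k\|_1\le G_k/L_j$.

Since $\kappa_j(u+\theta e_j)=\kappa_j/(1+\theta\kappa_j)$, the derivative $\partial_jh$ changes by at most $L_j|\theta|$ along the step. This is the algorithmic coordinate-wise smoothness of [19]. It gives
$$\Delta_k-\Delta_{k+1}\ge G_k\ell_k/2.\tag{3.1}$$
The iterates thus stay in a compact sublevel set, on which $M(u)$ is uniformly positive definite.

Let $g^*\ge0$ be the gradient of $h$ at an optimal point. On the sublevel set, complementary slackness and strong convexity of $-\ln\det$ give
$$h(u)-\min h\ge\langle g^*,u\rangle+c_0\|M(u)-M^*\|^2$$
for some $c_0>0$. Moreover $U^*=\{u\ge0:M(u)=M^*,\ \langle g^*,u\rangle=0\}$. By Hoffman's bound [8], the distance from $u\ge0$ to this polyhedron is at most a constant times the residual of its equations. Hence $\Delta_k\ge c\operatorname{dist}_1(u_k,U^*)^2$ for some $c>0$.

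For $u^*\in U^*$, inadmissible coordinates contribute nonpositive terms to $\langle\nabla h(u_k),u_k-u^*\rangle$. Convexity therefore gives $\Delta_k\le G_k\operatorname{dist}_1(u_k,U^*)$, and so $G_k\ge\sqrt{c\Delta_k}$. By (3.1),
$$\ell_k\le\frac4{\sqrt c}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big),$$
which is summable.

A step truncated at zero shrinks the support, so infinitely many steps are untruncated. Along these steps $G_k=L_j\ell_k\to0$. Thus $\Delta_k\to0$. ∎

## 4 Divergence Analysis of Khachiyan's Algorithm

In our example the algorithm alternates for a long time between two orthogonal points. A third point is almost tied with one of them, and only the last term of (2.1) keeps it from being selected. That term decays as $1/\tau$, so the third point is eventually selected. A short transition then leads to another orthogonal pair, with an even closer near-tie.

### 4.1 The recursion

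Steps at unit points preserve $W-\tau$. We scale the initial masses so that $W-\tau=1$. By (2.1), the state just after a step at $V=\omega(\theta)$ has the form
$$Z=-(yV+sV^\perp),\qquad y=1+\frac{s^2}{\sigma},\qquad \sigma=\tau-y.\tag{4.1}$$
The direction of $Z$ is $\theta+\pi+\arctan(s/y)$.

If the next vector is $V'=\omega(\theta+\pi+\alpha)$, we call $\alpha$ the *offset* of that step. Resolving $Z$ along $V'$ and $V'^\perp$ gives
$$s'=y\sin\alpha-s\cos\alpha,\qquad \sigma'=\sigma+y(1+\cos\alpha)+s\sin\alpha,\qquad y'=1+\frac{s'^2}{\sigma'}.\tag{4.2}$$

### 4.2 The point set

Fix an odd integer $N\ge3$ and $q\in(0,1)$. Put $\beta=\pi/N$. The following lemma is proved in the Appendix.

**Lemma 4.1.** There are positive angles $\gamma,\gamma_1,\chi_1,\chi_2$ such that, with $s_0=\tan\gamma$ and $s_1=\tan\gamma_1$,
$$\sin\chi_1=s_1\cos\gamma,\qquad \sin\chi_2=s_0\cos\gamma_1,\qquad 3\gamma+\gamma_1+\chi_1+\chi_2=\beta,\tag{4.3}$$
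$$\chi_1\le\gamma_1<\gamma\le\chi_2<\gamma+\gamma_1,\tag{4.4}$$
$$q=1-\Big(1-\frac{s_1^2}{s_0^2}\Big)\frac{\sin(\gamma_1+\chi_2)}{s_0}.\tag{4.5}$$

Let $\mathcal V$ consist of the $4N$ unit vectors whose angles modulo $2\beta$ are
$$0\ \ (\text{type }A),\qquad 3\gamma+\chi_1\ \ (\text{type }D),\qquad \beta\ \ (\text{type }B),\qquad \beta+2\gamma\ \ (\text{type }C).$$
These angles are listed in increasing order in $[0,2\beta)$. We also allow *extra* unit vectors with angles in $(3\gamma+\chi_1,\beta)$ modulo $2\beta$.

Since $N$ is odd, $\pi\equiv\beta\pmod{2\beta}$. The vectors of types $A$ and $B$ are therefore
$$A_j=\omega(j(\pi+\beta)),\qquad B_j=-A_j,\qquad j\in\mathbb Z/N\mathbb Z .$$
Let $\xi_j$ put weight $1/2$ on each of $A_j$ and $B_j$. By Lemma 2.1 these are $N$ optimal designs, and their supports are pairwise disjoint.

**Lemma 4.2.** Suppose that $\arctan(s/y)$ is sufficiently close to the value listed for the type of the last vector. Then the vector closest in angle to $Z$ is as follows, regardless of the extra vectors.

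| Last type | $\arctan(s/y)$ | Direction of $Z$ mod $2\beta$ | Next type | Offset |
|---|---|---|---|---|
| $A$ | $\gamma$ | $\beta+\gamma$ | $B$ if $s/y<s_0$ | $0$ |
| $A$ | $\gamma$ | $\beta+\gamma$ | $C$ if $s/y>s_0$ | $2\gamma$ |
| $B$ | $-\gamma$ | $2\beta-\gamma$ | $A$ | $0$ |
| $C$ | $\gamma$ | $3\gamma$ | $D$ | $\gamma+\chi_1$ |
| $D$ | $\gamma_1$ | $2\beta-\chi_2$ | $A$ | $\gamma_1+\chi_2$ |

If $s/y=s_0$ after type $A$, then types $B$ and $C$ are tied.

*Proof.* We use (4.3) and (4.4).

- The direction $\beta+\gamma$ bisects the gap between $B$ and $C$.
- The direction $2\beta-\gamma$ lies between $C$ and $A$, at distances $\beta-3\gamma$ and $\gamma$. The first is larger.
- The direction $3\gamma$ lies between $A$ and $D$, at distances $3\gamma$ and $\chi_1$. The first is larger.
- The direction $2\beta-\chi_2$ lies between $C$ and $A$, at distances $\gamma+\gamma_1+\chi_1$ and $\chi_2$. The first is larger.

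None of these gaps contains an extra vector. ∎

### 4.3 One phase

In the rest of this section, inner points have $r_i\le2/3$. Constants in $O(\cdot)$ depend only on the angles of Lemma 4.1.

**Lemma 4.3.** There is $\sigma_0$, depending only on these angles, with the following property. Suppose that $A_j$ has just been selected and that
$$\sigma>\sigma_0,\qquad s=s_0(1+\zeta),\qquad 0<\zeta\sigma<s_0^2.\tag{4.6}$$
Then, under any tie-breaking rule, the algorithm alternates between $B_j$ and $A_j$ until $\sigma=s_0^2/\zeta+O(1)$. It next selects a vector of type $C$, a vector of type $D$, and $A_{j+1}$. The resulting state satisfies (4.6) with
$$\zeta'=q\zeta+O(\zeta^2).$$

*Proof.* A large $\sigma_0$ makes $\zeta$ and $1/\sigma$ uniformly small. Each state computed below is then close to the relevant row of Lemma 4.2, and satisfies $|Z|<2<\tau/2$. So Lemmas 2.1 and 4.2 apply at every step.

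A step with offset $0$ changes $s$ to $-s$ and increases $\sigma$ by $2y\in[2,3]$. After $B_j$ the algorithm selects $A_j$. After $A_j$, (4.1) gives
$$s/y<s_0\iff 1+\zeta<y\iff\sigma<s^2/\zeta .$$
This holds initially. The algorithm thus alternates until it selects type $C$ from a state with $s^2/\zeta\le\sigma\le s^2/\zeta+6$.

In that state and the next three, $\sigma=s_0^2/\zeta+O(1)$. In each of them (4.1) therefore gives
$$y=1+\zeta s^2/s_0^2+O(\zeta^2).$$
At $y=1$, the offsets $2\gamma$, $\gamma+\chi_1$ and $\gamma_1+\chi_2$ successively map $s_0\mapsto s_0\mapsto s_1\mapsto s_0$, by (4.2) and (4.3). Since $s'$ is linear in $(y,s)$, we obtain the following values, each up to $O(\zeta^2)$:
$$\begin{aligned}
\text{before }C:&\quad s=(1+\zeta)s_0, && y=1+\zeta;\\
\text{after }C:&\quad s=(1+\zeta)s_0, && y=1+\zeta;\\
\text{after }D:&\quad s=(1+\zeta)s_1, && y=(1+\zeta)-\zeta(1-s_1^2/s_0^2).
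\end{aligned}$$
After the third step, by (4.5),
$$s=(1+\zeta)s_0-\zeta\Big(1-\frac{s_1^2}{s_0^2}\Big)\sin(\gamma_1+\chi_2)+O(\zeta^2)=s_0\big(1+q\zeta+O(\zeta^2)\big).$$
The three offsets sum to $\beta$. The angle has thus advanced by $3\pi+\beta$, so the vector reached is $A_{j+1}$.

Finally, $\sigma$ has increased, and $\zeta'\sigma'=s_0^2(q+O(\zeta))$. This lies in $(0,s_0^2)$ when $\sigma_0$ is large. ∎

### 4.4 The limit set

**Theorem 4.4.** Let $N\ge3$ be odd and $q\in(0,1)$. There are $4N+1$ points in $\mathbb R^2$, optimal designs $\xi_0,\dots,\xi_{N-1}$ with pairwise disjoint supports, and a nonempty relatively open set of initial weights with the following property. Under (K), with any tie-breaking rule, the limit points of $(u_k)$ form the closed polygonal curve with successive vertices
$$v_j=\frac{1-q}{1-q^N}\sum_{i=0}^{N-1}q^i\xi_{j-i},\qquad j\in\mathbb Z/N\mathbb Z .$$
In particular $(u_k)$ diverges, and $\liminf_k\|u_k-\xi_j\|_1\le2q$ for every $j$.

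On a larger finite planar set, the same conclusion holds from the uniform initialization.

*Proof.* *Initialization.* For small $\zeta>0$, put $Z_0=A_0-s_0(1+\zeta)A_0^\perp$, so that $|Z_0|<2$. Add one inner point with
$$V=-\frac{Z_0}{|Z_0|},\qquad r=\frac{|Z_0|}{1+|Z_0|}<\frac23,\qquad\text{mass }1+|Z_0| .$$
Divide a total mass $\Lambda$ equally among the unit points. Their vectors sum to zero, by invariance under rotation by $2\beta$. Thus $Z=Z_0$ and $W-\tau=1$.

The direction of $Z_0$ is close to $-\gamma$, so $A_0$ is selected first. The resulting state has $s=s_0(1+\zeta)$ and $\sigma=\Lambda+|Z_0|+1$.

For the first assertion, take $\Lambda=\sigma_0$ and then $\zeta$ small. Then (4.6) holds. It persists for nearby initial weights, because its inequalities are strict.

For the uniform initialization, add extra vectors in full orbits of the rotation, until there are $m'\ge\sigma_0$ unit points. Take $\Lambda=m'(1+|Z_0|)\le3m'$ with $\zeta$ small. All masses are now equal, and (4.6) holds again.

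*Limit points.* Lemma 4.3 applies indefinitely. Let phase $l\ge0$ start with parameter $\zeta_l$, and end with total mass $W^{(l)}$ and weights $u^{(l)}$. Every step increases $\sigma$ by at least $1$, so $\zeta_l\to0$ and $\zeta_{l+1}/\zeta_l\to q$. Since $W=\sigma+y+1$, we have $W^{(l)}=s_0^2/\zeta_l+O(1)$. Hence
$$W^{(l-1)}/W^{(l)}\to q .$$

During phase $l$, the masses $t=y+y'$ added alternately to $B_l$ and $A_l$ decrease and lie in $[2,3]$. The totals added to these two points therefore differ by at most $3$. The transition adds mass $O(1)$. Throughout the phase,
$$Wu=W^{(l-1)}u^{(l-1)}+(W-W^{(l-1)})\xi_l+O(1).\tag{4.7}$$
In particular $u^{(l)}=qu^{(l-1)}+(1-q)\xi_l+o(1)$. The vertices satisfy $v_l=qv_{l-1}+(1-q)\xi_l$, so $u^{(l)}-v_l\to0$.

By (4.7), the iterates of phase $l$ stay within $o(1)$ of the segment $[v_{l-1},v_l]$ and traverse it in steps of size $o(1)$. This identifies the limit set. The vertices are distinct, and $\|v_j-\xi_j\|_1=q\|v_{j-1}-\xi_j\|_1\le2q$. ∎

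For example, $N=3$ and $\gamma_1=0.8\gamma$ give $q\approx0.36$. The twelve unit points $x_i$ then have polar angles approximately $0^\circ$, $20.3^\circ$, $30^\circ$ and $40.7^\circ$ modulo $60^\circ$. The exact angles are determined by (4.3).

The usual stopping criterion does not detect the circulation: (2.2) gives $\max_i\kappa_i(u_k)=2+O(1/k)$.

## 5 More Versions of the Algorithm

We now treat (W) and (O), regarding (W) as the case $a=1$, $b=m+1$. Let $t_k$ be the mass added at step $k$, and put $z_k=Z_k/t_k$. Since $t_k/t_{k+1}=\lambda_k(1-\lambda_{k+1})/\lambda_{k+1}$, Lemma 2.1 gives
$$z_{k+1}=\Big(1-\frac{a-1}{k+b}\Big)\big(z_k-V(z_k)\big),\qquad V(z)\in\arg\max_{V\in\mathcal V}\langle V,z\rangle,\tag{5.1}$$
provided that all inner points have $r_i\le1/2$. For $a=1$ this is the *herding map* $z\mapsto z-V(z)$.

Any $z_0$ with $|z_0|\le1$ can be obtained from the uniform initialization. Give every point mass $1$, and include $m_0>2|\sum_{V\in\mathcal V}V|+2$ inner points. Then $t_0=ma/(b-a)$ equals $1$ under (W), and is at most $1$ under (O) for large $b$. The vector $-\sum_{V\in\mathcal V}V-t_0z_0$ has norm less than $m_0/2$. It is therefore a sum of $m_0$ distinct nonzero vectors $r_iV_i$ with $r_i\le1/2$, which we take as the inner points. It remains to construct $\mathcal V$ and $z_0$.

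### 5.1 Programming the herding map

We start from a periodic orbit, constructed in the Appendix. As before $\beta=\pi/N$. Put $g=\omega(0)$ and $\nu_i=\omega(i\beta)^\perp$.

**Lemma 5.1.** For every large odd $N$, there is a set of $3N$ distinct unit vectors $P_i,Q_i,R_i$, $i\in\mathbb Z/N\mathbb Z$, and there are numbers $\rho_i\in(0,1)$, such that:

1. $P_i=(-1)^i\omega(i\beta)$, and $Q_i,R_i$ are linearly independent;
2. from $\bar z_i=\rho_iP_i$, the herding map selects $P_i,Q_i,R_i$ without ties and arrives at $\bar z_{i+1}$;
3. the sum $S$ of the $3N$ states of this orbit satisfies $\langle S,g\rangle>0$.

We call these three steps *block $i$*. Blocks $0,\dots,N-1$ form a *round*. Splitting $P_i$ into two nearby vectors lets block $i$ act on small displacements from the orbit.

**Lemma 5.2.** Fix numbers $\ell_i\ge0$, vectors $o_i,b_i\in\mathbb R^2$, and a bounded set $F\subset\mathbb R^2$. For every small $\eta>0$, there is a set $\mathcal V$ of unit vectors, each within $O(\eta)$ of a vector of Lemma 5.1, with the following property. For $f\in F$, three herding steps take $\bar z_i+\eta(f-o_i)$ to $\bar z_{i+1}+\eta(f'-o_{i+1})$, where
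$$f'=f-\epsilon\ell_i\nu_i+b_i,\qquad \epsilon=\operatorname{sgn}\langle\nu_i,f-o_i\rangle .\tag{5.2}$$
If $\ell_i>0$, we assume $\epsilon\ne0$, and the first step selects one of two distinct vectors $P_i^\pm$ according to $\epsilon$. No ties occur.

*Proof.* Replace $P_i$ by
$$P_i^\pm=\sqrt{1-\eta^2\ell_i^2}\,P_i\pm\eta\ell_i\nu_i ,$$
which is a single vector if $\ell_i=0$. Replace $Q_i,R_i$ by nearby unit vectors with sum
$$Q_i+R_i+\Big(1-\sqrt{1-\eta^2\ell_i^2}\Big)P_i+\eta(o_{i+1}-o_i-b_i).$$
The inverse function theorem permits this, because $Q_i,R_i$ are linearly independent.

For small $\eta$, all strict comparisons in Lemma 5.1 persist, and $0\in\operatorname{conv}\mathcal V$. Since $\nu_i\perp\bar z_i$, the comparison between $P_i^+$ and $P_i^-$ has sign $\epsilon$. Subtracting the three selected vectors gives (5.2). ∎

We call $f$ the *displacement*. A block with $\ell_i=0$ and $b_i=0$ leaves it unchanged. Three blocks together can perform a conditional translation along $g$.

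**Lemma 5.3.** Let $1\le i\le N-3$ and $c,d^-,d^+\in\mathbb R$. On any given bounded set, blocks $i,i+1,i+2$ can realize the map
$$f\mapsto f+d^\epsilon g,\qquad \epsilon=\operatorname{sgn}\langle\nu,f-cg\rangle\ne0,$$
where $\nu=-\nu_i$ satisfies $\langle\nu,g\rangle\ge\sin\beta$. The choice between $P_i^\pm$ records $\epsilon$. Once it is made, the other two sign decisions have a uniform positive margin.

*Proof.* Formula (5.2) is unchanged when a normal is negated. We use the normals $\nu=-\nu_i$, $\nu'=-\nu_{i+1}$ and $\nu''=-\nu_{i+2}$. They satisfy $\nu+\nu''=2\cos\beta\,\nu'$ and $\langle\nu,g\rangle=\sin(i\beta)$.

Put $d=(d^+-d^-)/2$ and write $dg=\alpha\nu+\alpha'\nu'$. Give all three blocks the same $o=cg$. For a large $H$, let
$$\ell_i=H-\alpha,\qquad \ell_{i+1}=2H\cos\beta+\alpha',\qquad \ell_{i+2}=H.$$
Take $b_i=b_{i+1}=0$ and $b_{i+2}=\frac12(d^++d^-)g$.

The first block gives $f-\epsilon(H-\alpha)\nu$, so the second sign is $-\epsilon$. The second block then gives $f+\epsilon dg+\epsilon H\nu''$, so the third sign is $\epsilon$. The third block gives $f+\epsilon dg+b_{i+2}=f+d^\epsilon g$. ∎

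We call this map the *test* $(c;d^-,d^+)$. On the line $f=xg$, it adds $d^-$ to $x$ if $x<c$, and $d^+$ if $x>c$.

### 5.2 Wynn's stepsize

An *interval translation map* is a map $T:[0,1)\to[0,1)$ with cut points $0=c_0<\dots<c_J=1$, $J\ge2$, such that $T(x)=x+d_j$ on $[c_{j-1},c_j)$. It is an *interval exchange* if it is bijective.

**Theorem 5.4.** For every interval translation map $T$, there are a finite set $\mathcal V$ of unit vectors, an integer $N$, a point $z^*$ and $\eta>0$ with the following property. If $x\in(0,1)$ is not a cut point, then $3N$ herding steps take $z^*+\eta xg$ to $z^*+\eta T(x)g$, without ties. For each $1\le j<J$, a designated vector is selected once in these steps if $x>c_j$, and is not selected otherwise.

*Proof.* First apply the tests $(c_j;0,8)$ for $j=J-1,\dots,1$. Each records whether the original $x$ exceeds $c_j$. A point of the $l$th interval is now at $x+8(l-1)$.

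Next apply the tests $(8j-4;\,0,\,d_{j+1}-d_j-8)$ for $j=J-1,\dots,1$. We claim that just before test $j$, a point of the $l$th interval is at
$$T(x)-d_{j+1}+8j\quad\text{if }l>j,\qquad x+8(l-1)\quad\text{if }l\le j .$$
This holds for $j=J-1$. The first value exceeds $8j-4$ and the second is below it. So test $j$ leaves every interval $l\ge j$ at $T(x)-d_j+8(j-1)$, which proves the claim by downward induction.

At the end every point is at $T(x)-d_1$. Add $d_1$ to both translations of the last test. Finally, choose a large odd $N>6(J-1)$, leave the unused blocks idle, and apply Lemmas 5.3 and 5.2. ∎

**Theorem 5.5.** There is a finite set $X\subset\mathbb R^2$ on which Wynn's algorithm, from the uniform initialization, meets no ties and has divergent weights.

*Proof.* Keane [10] constructed an interval exchange $T$ all of whose orbits are dense and which has two distinct ergodic invariant probability measures $\mu_1,\mu_2$. These measures have no atoms, since $T$ has no periodic points. After exchanging them if necessary, choose $c\in(0,1)$ and $\alpha_1,\alpha_2$ with
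$$\mu_1((c,1))<\alpha_1<\alpha_2<\mu_2((c,1)).$$
Include $c$ among the cut points.

We use a standard category argument. Let $\Omega$ be the set of points whose full orbits avoid the cut points. Its complement is countable, so $\Omega$ is a Baire space of full measure for both $\mu_i$. The functions
$$F_K(x)=K^{-1}\#\{0\le k<K:T^kx>c\}$$
are locally constant on $\Omega$.

By the ergodic theorem, for each $i$ there is a point of $\Omega$ at which $F_K\to\mu_i((c,1))$. The same limit holds along its orbit, which is dense. Hence, for every $K_0$, the sets
$$\bigcup_{K\ge K_0}\{F_K<\alpha_1\},\qquad\bigcup_{K\ge K_0}\{F_K>\alpha_2\}$$
are open and dense in $\Omega$. By Baire's theorem, some $x\in\Omega$ lies in all of them. For this $x$, the sequence $F_K(x)$ diverges.

Apply Theorem 5.4 with $z_0=z^*+\eta xg$, which has norm less than $1$ for small $\eta$. After $K$ rounds, the vector designated for $c$ has weight $(1+KF_K(x))/(m+3NK)$. This sequence diverges. ∎

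### 5.3 The stepsizes $a/(k+b)$

**Theorem 5.6.** For every $a>1$ and every sufficiently large $b$, there is a finite set $X\subset\mathbb R^2$ on which rule (O), from the uniform initialization, meets no ties and has divergent weights.

*Proof.* Write the displacement as $f=xg+y\nu_0$. Program a round as follows.

- Block $0$ has $\ell_0=\frac1{10}\sin\beta$ and $o_0=b_0=0$. It maps $y$ to $y-\ell_0\operatorname{sgn}y$.
- Blocks $1$–$3$ perform the test $(1;0,0)$, which only records a sign.
- Blocks $4$–$6$ perform the test $(0;3,0)$. We call its negative outcome a *reset*.
- The remaining blocks are idle.

Arrange this for all initial displacements with $|f|\le5$. Start with $f$ close to $3g$. For each finite sequence of choices, $z_k$ is a positive multiple of $z_0$ plus a fixed vector. We can therefore exclude all ties by choosing $z_0$ outside countably many lines.

In a round starting at time $k$, the damping factor in (5.1) changes the states by $O(1/(k+b))$. For fixed $\eta$ and large $b$, this affects no decision that has a positive margin. Its total contribution to $f$ over the round is
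$$-\frac{a-1}{\eta(k+b)}\Big(S+O(\eta)+O\big(1/(k+b)\big)\Big).$$
Choose $\eta$ small and then $b$ large. Since $\langle S,g\rangle>0$, the damping decreases $x$ in each round by an amount between $C_1/(k+b)$ and $C_2/(k+b)$, where $C_1,C_2>0$ do not depend on $b$.

Block $0$ keeps $|y|\le2\ell_0$ at the start of every round. Consequently a test at $c$ returns the sign of $x-c$ whenever $|x-c|\ge1/4$. A reset therefore occurs only if $x<1/4$, and always if $x\le-1/4$. It follows that $x$ stays in $[-1/2,4]$ and exceeds $2$ after each reset. In particular $|f|\le5$ at the start of every round.

The harmonic series diverges, so resets occur infinitely often. Between two of them, $x$ decreases through $[5/4,2]$ and then through $[1/4,3/4]$. Each crossing multiplies $k+b$ by at least a fixed factor greater than $1$. Over each crossing, $\prod(1-\lambda_k)$ is thus at most a fixed $\vartheta<1$.

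One of $P_1^\pm$ is never selected during crossings of the first kind, and the other is never selected during crossings of the second kind. Each of their weights is therefore multiplied by at most $\vartheta$ on infinitely many disjoint time intervals. If $(u_k)$ converged, both weights would tend to zero.

However, exactly one of the two vectors is selected in each round. Since $t_{k+1}/t_k\to1$, their combined weight tends to $1/(3N)$. This is a contradiction. ∎

**Remark 5.7.** The iterates in Theorems 5.5 and 5.6 are also the Frank–Wolfe iterates for the convex quadratic $\frac12|\sum_iu_ir_iV_i|^2$ on $\triangle_m$. Its linear subproblem maximizes $r_i\langle V_i,Z\rangle$, and the closest unit vector gives more than $|Z|/2$. Divergence thus occurs for a quadratic of rank two.

**Remark 5.8.** Averaging the iterates does not restore convergence. In all three examples $\|u_{k+1}-u_k\|_1=O(1/k)$. By Hardy's Tauberian theorem, such a sequence converges whenever its Cesàro means do.

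## 6 Conclusions

The two coordinate rules distinguished in [19] differ in whether their weights converge.

1. The Gauss–Southwell CD algorithm converges on every point set.
2. Khachiyan's algorithm can return infinitely often to within any prescribed distance of each of arbitrarily many optimal designs with disjoint supports.
3. Wynn's algorithm can simulate every interval translation map. Its weights can diverge, as can those for the stepsizes $a/(k+b)$ with $a>1$ and $b$ large.

All our examples have non-unique optimal weights, as any example must, and they rely on exact relations among the points. We have not determined whether the weights converge for almost every configuration of contact points on a fixed ellipsoid. Nor do we know whether divergence occurs on standard symmetric design spaces, such as factorial designs.

## 7 Appendix

*Proof of Lemma 4.1.* For $\mu\in[1/2,1]$ and $0<\gamma\le\pi/9$, set
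$$\gamma_1=\mu\gamma,\qquad\chi_1=\arcsin(\tan\gamma_1\cos\gamma),\qquad\chi_2=\arcsin(\tan\gamma\cos\gamma_1).$$
Both arguments lie in $(0,1)$. Their logarithmic derivatives in $\gamma$ are at least $1/\gamma-\tan\gamma>0$. So $3\gamma+\gamma_1+\chi_1+\chi_2$ increases strictly from $0$, and it exceeds $\beta$ at $\gamma=\beta/3$. It equals $\beta$ for a unique $\gamma=\gamma(\mu)$, which is continuous in $\mu$. This gives (4.3).

Since $\cos\gamma\le\cos\gamma_1$, we have $\chi_1\le\gamma_1$ and $\chi_2\ge\gamma$. Hence $\gamma<\beta/4\le\pi/12$. In this range,
$$\tan\gamma\le1.03\,\gamma,\qquad\sin(3\gamma/2)\ge1.46\,\gamma .$$
Thus $\chi_2<3\gamma/2\le\gamma+\gamma_1$, which proves (4.4) for $\mu<1$.

The right side of (4.5) equals $1$ at $\mu=1$. At $\mu=1/2$ we have $s_1\le s_0/2$ and $3\gamma/2\le\gamma_1+\chi_2<\pi/2$. There it is at most $1-\frac34\cdot\frac{1.46}{1.03}<0$. By continuity it equals $q$ for some $\mu\in(1/2,1)$. ∎

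*Proof of Lemma 5.1.* Put $\theta_1=\beta/5$. Uniformly for $\rho\in[0,1]$,
$$(\rho-1)\omega(0)+\omega(\theta_1)+\rho\,\omega(\beta)=\big(2\rho+O(\beta^2),\ (\rho+\tfrac15)\beta+O(\beta^3)\big).$$
For some $\rho=\frac12+O(\beta^2)$ this is a unit vector $\omega(\theta_2)$, with $\theta_2=0.7\beta+O(\beta^3)$. Let
$$P_0=\omega(0),\qquad Q_0=-\omega(\theta_1),\qquad R_0=\omega(\theta_2).$$
Obtain $P_i,Q_i,R_i$ by rotating through $i(\pi+\beta)$. Then $\rho P_0-P_0-Q_0-R_0=\rho P_1$.

Modulo $2\beta$ and up to $O(\beta^3)$, the vectors $P_i,Q_i,R_i$ have angles $0$, $1.2\beta$ and $0.7\beta$. The three states $\rho P_0$, $(\rho-1)P_0$ and $(\rho-1)P_0-Q_0$ have directions $0$, $\beta$ and $0.4\beta$. For large $N$, their unique closest vectors are therefore $P_0$, $Q_0$ and $R_0$. This proves parts 1 and 2 with all $\rho_i=\rho$. By rotational symmetry, $S=0$ for this orbit.

Now increase $\rho_0$ slightly. By the inverse function theorem, we can adjust $(Q_{-1},R_{-1})$ and $(Q_0,R_0)$ so that the other $\bar z_i$ stay fixed. Parts 1 and 2 persist.

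Only four states move. The states $\bar z_0$ and $\bar z_0-P_0$ have velocity $g$. The state preceding the step $R_0$ has a velocity $v$ with $v\perp R_0$ and $v-g\perp Q_0$. The state preceding the step $R_{-1}$ has a velocity $v'$ with $v'\perp Q_{-1}$ and $v'-g\perp R_{-1}$. Solving these equations gives
$$\langle v,g\rangle=\frac{\cos\theta_1\sin\theta_2}{\sin(\theta_2-\theta_1)}>0,\qquad\langle v',g\rangle=\frac{\cos(\beta-\theta_2)\sin(\beta-\theta_1)}{\sin(\theta_2-\theta_1)}>0 .$$
Hence $\langle S,g\rangle>0$ after a sufficiently small increase. ∎
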